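# The least ambiguity of an identifiable specialization cannot be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of an ODE model often cannot be recovered from its inputs and outputs. Ovchinnikov, Pillay, Pogudin and Scanlon gave an algorithm that specializes the parameters so that the input-output equations are unchanged and only finitely many parameter values fit generic data. We call this finite number the ambiguity of the specialization. We prove that, for every $D\ge2$, no algorithm can distinguish models whose least ambiguity is $1$ from models whose least ambiguity is $D$. Hence every specialization algorithm returns arbitrarily large ambiguity on models that have a globally identifiable specialization. This holds already for strongly connected linear compartmental models, with no bound on the number of inputs and outputs and no sign condition on the specialized rates. The proof rests on a gap version of Hilbert's tenth problem: for every $D$, over a rational function field in sufficiently many variables, no algorithm can distinguish projective schemes with a rational point from those with no point of degree at most $D$.

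## 1. Introduction

### 1.1. Motivation

Consider a rational ODE model
$$
\Sigma(\bar\alpha):\qquad \bar x'=\bar f(\bar x,\bar\alpha,\bar u),\qquad \bar y=\bar g(\bar x,\bar\alpha,\bar u)
$$
with parameters $\bar\alpha$, inputs $\bar u$ and outputs $\bar y$. By [1, Theorem 1], one can compute a tuple $\widetilde\alpha$ of locally input-output (IO) identifiable quantities such that $\Sigma(\widetilde\alpha)$ has the same IO-equations as $\Sigma(\bar\alpha)$.

Finitely many parameter values of the new model fit generic data. How many depends on the choice of $\widetilde\alpha$, which [1] leaves to the user. One would like an algorithm that makes this number $1$ whenever possible, or at least keeps it within some function of the optimum. We show that there is no such algorithm.

### 1.2. Specializations vs. reparametrizations

A specialization keeps the form of the equations, while a reparametrization may change it. Two obstacles to global identifiability are exhibited in [1]. In Section 4.1 there, no globally identifiable reparametrization of the same order exists. In Section 4.2, two parameters are determined only up to a swap, and every specialization inherits the swap.

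Neither obstacle is present in the models of our main theorem. Their ambiguity comes entirely from keeping the form of the equations.

### 1.3. Prior work

For linear compartmental models, specializations obtained by scaling the states are studied in [2, 3]. The procedures of [4, 5] look for globally identifiable reparametrizations and may change the form of the model.

Du and Li [6] give algorithms that decide whether one numerical transfer function has a realization with a prescribed zero pattern. A specialization must solve this problem for generic data by a single formula. Matrix factorization with prescribed zeros, which appears in our proof, is NP-hard in its numerical approximation form [7].

Hilbert's tenth problem is undecidable over $\mathbb Z$ [8], over $\mathbb Q(t)$ and $\mathbb R(t)$ [9], and over $\mathbb C(t_1,t_2)$ and its finite extensions [10, 11]. Undecidability over $\mathbb Q$ was announced in [12]; we do not use it. These results concern points over one fixed field. We need to exclude points over all extensions of bounded degree at once, and we know of no earlier result that does so.

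Several of our tools are borrowed. Kim and Roush [10] encode integers by multiples of generic points of an elliptic curve, and multiplication by a quadratic form. Pop [13] detects algebraic dependence by Pfister forms. We combine these ideas with Voisin's theorem on gonality [15]. The determinants in Section 3 are Valiant's [16]. Encoding equations by a pattern is in the spirit of Mnëv's universality theorem, and Step 6 there uses the idea behind the Kochen operator.

### 1.4. Our contribution

We prove that the least ambiguity cannot be approximated (Theorem 1). The models used contain no numerical coefficients: each is given by a directed graph with marked vertices. The proof has two independent parts:

- an encoding of the low-degree points of any projective scheme by the specializations of a compartmental model (Theorem 2);
- a gap version of Hilbert's tenth problem (Theorem 3).

## 2. Main result

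### 2.1. Preliminaries and setup

Throughout, $K$ is a field of allowed constants, with $\mathbb Q\subset K\subset\mathbb C$.

The *IO-ideal* of a model consists of the differential polynomials in $\bar y,\bar u$ that vanish along it. Two models have the *same IO-equations* if their IO-ideals agree over a common field of constants. As in [1], the field $k$ of *IO-identifiable functions* is the smallest field between $K$ and $K(\bar\alpha)$ over which the IO-ideal has generators. Elements algebraic over $k$ are *locally IO-identifiable*.

**Definition 1.** An *identifiable specialization* of $\Sigma$ is a tuple $\widetilde\alpha$, algebraic over $k$, such that $\Sigma(\widetilde\alpha)$ and $\Sigma(\bar\alpha)$ have the same IO-equations. Then $k\subset K(\widetilde\alpha)$, and the *ambiguity* of $\widetilde\alpha$ is $[K(\widetilde\alpha):k]$. We write $\mu_K(\Sigma)$ for the least ambiguity.

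For $K=\mathbb C$, the ambiguity counts the parameter values of the specialized model that give the same generic IO-equations. Ambiguity $1$ means global IO-identifiability.

A *linear compartmental model* is given by a directed graph with sets of input, output and leak vertices. Its equations are
$$
\bar x'=A\bar x+B\bar u,\qquad \bar y=C\bar x, \tag{1}
$$
where $B$ and $C$ select the input and output vertices. For $i\ne j$, the entry $A_{ij}$ is an independent parameter if $j\to i$ is an edge, and is zero otherwise. Column $j$ of $A$ sums to minus the leak parameter of $j$, or to zero if $j$ has no leak.

In the models we construct, every vertex has a leak. So the diagonal entries of $A$ can be taken as parameters in place of the leaks. For such models, IO-identifiability over $\mathbb C$ coincides with identifiability [17, Main Result 2].

A system (1) is *minimal* if it is controllable and observable. Its *transfer matrix* is $H(s)=C(sI-A)^{-1}B$.

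### 2.2. Statement of the main result

**Theorem 1.** *For every integer $D\ge2$ there is an algorithm which, given a polynomial $P$ with integer coefficients, constructs a strongly connected linear compartmental model $\Sigma$ such that, for every $K$:*

1. *$\mu_K(\Sigma)=1$ if $P$ has an integer zero, and $\mu_K(\Sigma)=D$ otherwise;*
2. *every locally IO-identifiable element of $K(\bar\alpha)$ is IO-identifiable;*
3. *a linear change of the states turns $\Sigma$ into a system with IO-identifiable coefficients.*

**Corollary 1.** *The following hold for strongly connected linear compartmental models.*

1. *For each $K$, the existence of a globally identifiable specialization is undecidable.*
2. *Let $K=\mathbb Q$ or $\overline{\mathbb Q}$. Any algorithm that returns an identifiable specialization of every such model returns arbitrarily large ambiguity on models with $\mu_K=1$. So it has no guarantee of the form "ambiguity at most $f(\mu_K)$", for any function $f$.*
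3. *Let $K=\mathbb C$, and express globally identifiable specializations as rational functions of the coefficients of $H$. No computable function of the number of compartments bounds the degree needed when such a specialization exists.*

Theorem 1 follows from the next two results. In both, $\bar t$ is a tuple of indeterminates over $\mathbb C$.

**Theorem 2.** *There is an algorithm which, given a projective scheme $X$ over $\mathbb Q(\bar t)$ and an integer $d\ge2$, constructs a minimal, strongly connected linear compartmental model $\Sigma$ such that, for every $K$:*

1. *if $X$ has a point over an extension of $K(\bar t)$ of degree $e$, then $\Sigma$ has an identifiable specialization whose ambiguity divides $e$;*
2. *if $\Sigma$ has an identifiable specialization of ambiguity $e<d$, then $X$ has a point over an extension of $K(\bar t)$ of degree at most $e$.*

**Theorem 3.** *For every $D\ge1$ there are a nonempty tuple $\bar t$ and an algorithm which, given a polynomial $P$ with integer coefficients, constructs a projective scheme $X$ over $\mathbb Q(\bar t)$ such that:*

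1. *if $P$ has an integer zero, then $X$ has a $\mathbb Q(\bar t)$-point;*
2. *otherwise, $X$ has no point over any extension of $\mathbb C(\bar t)$ of degree at most $D$.*

### 2.3. On the scope of the result

**Remark 1.** As in [1], specialized parameters may be zero or negative. The number of inputs and outputs of our models grows with $P$.

**Remark 2.** The algorithms in Theorems 1 and 3 contain a finite amount of data depending on $D$, including the equations of an abelian variety. We do not claim that these data can be computed from $D$. Corollary 1 does not need this.

## 3. Constructive proof of Theorem 2

### 3.1. Three standard lemmas

**Lemma 1.** *Let (1) be minimal. Then $k$ is generated over $K$ by the entries of the matrices $CA^jB$, $j\ge0$. A linear system of the same dimension has the same IO-equations if and only if it has the same transfer matrix. Any such system differs from (1) by a linear change of the states, and one of them is defined over $k$.*

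*Proof.* Every derivative of $\bar y$ is a linear form in $\bar x$ and the derivatives of $\bar u$. So the IO-ideal is generated by its linear elements $p(\partial)\bar y-q(\partial)\bar u$, where $p=\sum p_is^i$ and $q$ are rows of polynomials.

Such an expression lies in the ideal exactly when $\rho:=\sum p_iCA^i$ is zero and $q$ is the polynomial part of $pH$. The remaining part of $pH$ is $\rho(sI-A)^{-1}B$. Thus, for any linear system, every relation satisfies $q=pH$. For a controllable system, the converse holds too.

By the Cayley–Hamilton theorem, each row of $\det(sI-A)\,I$ occurs as a $p$. So the relations determine $H$, and the IO-ideal of (1) has the same field of definition as $H$. The remaining claims follow from the existence of minimal realizations over any field and their uniqueness up to similarity [18, Chapter 10]. ∎

**Lemma 2.** *Suppose $Z=UV=\widetilde U\widetilde V$ over a field, where $U,\widetilde U$ are $m\times n$, $V,\widetilde V$ are $n\times m$, and all four have rank $m$. Then $\widetilde U=UT^{-1}$ and $\widetilde V=TV$ for some invertible $T$ over that field.*

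*Proof.* Form a basis of the $n$-dimensional space from three groups of vectors:

- the columns of $V$;
- a basis of a complement of $V(\ker Z)$ in $\ker U$;
- preimages under $U$ of a fixed basis of a complement of $\operatorname{im}Z$.

In this basis, the matrices of $U$ and $V$ depend only on $Z$ and $n$. The same applies to $\widetilde U,\widetilde V$. ∎

**Lemma 3.** *Let $X$ be projective over a field $E$, and let $\bar\theta$ be indeterminates. If $X$ has a point over an extension of $E(\bar\theta)$ of degree $e$, then it has one over an extension of $E$ of degree at most $e$.*

*Proof.* It suffices to treat one indeterminate $\theta$. Extend the $\theta$-adic valuation to the field of the point. Scale the homogeneous coordinates so that their least valuation is zero, and reduce. The residue degree is at most $e$. ∎

### 3.2. Constructive proof

The difficulty is that all data of a model are generic, so the equations of $X$ cannot be imposed directly. We instead build equations whose solutions of small degree must satisfy those of $X$ modulo a valuation.

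After a Veronese embedding and clearing denominators, we may assume that $X$ is given by nonzero quadratic forms $q\in\mathbb Z[\bar t][\xi_1,\dots,\xi_\nu]$.

**Step 1. Determinants.** Write each $q$ as a sum of terms $\pm\,\xi_a t_{j_1}\cdots t_{j_l}\xi_b$, allowing repetitions. For each term take a directed cycle through a common vertex $o$, the cycles being otherwise disjoint. Label its edges $\xi_a,t_{j_1},\dots,t_{j_l},\xi_b$, starting from $o$. If the sign of the cycle as a permutation differs from the sign of the term, insert an edge labelled $1$ before the last edge. Put a loop labelled $1$ at every vertex except $o$.

The labelled adjacency matrix $M_q$ has three properties:

- $\det M_q=q$;
- deleting row $o$ and column $o$ leaves a matrix of determinant $1$;
- the $(o,o)$ entry is zero, and the entries with labels $\xi_a$ are exactly the nonzero entries of row $o$ and column $o$.

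**Step 2. A labelled matrix and its tests.** Start with the block diagonal matrix of all the $M_q$. Enlarge it to a matrix $\Lambda$ as follows, with zeros in all positions not mentioned.

1. For each symbol $t_j$ or $\xi_a$, add a *home column*.
2. Add a *master row* containing each of these symbols in its home column.
3. For each occurrence of such a symbol in a block, add a row containing the symbol in the column of that occurrence and in its home column.
4. Add a *border*: a row $0$ and a column $0$, filled with the label $1$.

The following square submatrices are called *tests*:

- the blocks $M_q$;
- for two equal labels in a column $j\ne0$, the submatrix on their two rows and the columns $0,j$;
- for two equal labels in a row $i\ne0$, the submatrix on their two columns and the rows $0,i$.

If the coordinates of a point of $X$ are substituted for $\bar\xi$, every test has corank exactly one.

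**Step 3. A bilinear problem.** We construct matrices $U$ and $V$ whose nonzero entries are distinct indeterminates. The columns of $U$ and the rows of $V$ are indexed by the same set of *coordinates*. Some entries of $U$, $V$ and $UV$ will be declared *known*; these are the *data*. Put $k_0=K(\text{data})$. A *solution* over a field $L\supset k_0$ assigns elements of $L$ to the unknown entries of $U$ and $V$ so that every known entry of $UV$ keeps its value.

Begin with an indeterminate $U_{ij}$ in each nonzero position of $\Lambda$. Its *normalized value* is
$$
U_{ij}U_{00}/(U_{i0}U_{0j}),
$$
which equals $1$ on the border. Declare known the border and the master entries labelled $t_j$. Identify $t_j$ with the normalized value of its master entry.

Give $V$ a column with known entries at the home columns of the $\xi_a$, and declare its product $h_0$ with the master row known. If $\hat\xi_a$ denote the normalized master entries, this equation reads
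$$
\textstyle\sum_a\omega_a\hat\xi_a=h_0. \tag{2}
$$
Here each $\omega_a$ is its own known entry of $V$ times a Laurent monomial in the border entries.

Now take a test with row set $R$ and column set $S$. Let $M$ be the corresponding submatrix of $U$. For this test, add new coordinates $*,b_0,\dots,b_d$, new columns $v_1,v_2$ of $V$, and new rows $r_0,\dots,r_d$ of $U$. The new nonzero entries are:

| Row or column | Known entries | Unknown entries |
|---|---|---|
| rows in $R$ | at $*$, forming a vector $c$ | none |
| $v_1$ | at $b_0,\dots,b_d$ | a vector $w$ on $S$; $z$ at $*$ |
| $v_2$ | $g_0$ at $b_0$ | $g_i$ at $b_i$, for $1\le i\le d$ |
| $r_i$, $i<d$ | at $*$ and $b_{i+1}$ | $z_i$ at $b_i$ |
| $r_d$ | a vector $\ell$ on $S$; at $b_d$ | $z_d$ at $b_0$ |

Declare known the products of $v_1$ with the rows in $R$, and the products of $v_1$ and $v_2$ with $r_0,\dots,r_d$. Writing $\square$ for unnamed data, the equations are $Mw+cz=h$ and
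$$
\begin{aligned}
\square z+\square z_i+\square\,\square&=\square, & z_ig_i+\square g_{i+1}&=\square\qquad(0\le i<d),\\
z_dg_0+\square g_d&=\square, & \ell\cdot w+\square z_d+\square\,\square&=\eta .
\end{aligned}
$$
All but the last of these express $z_i$ and $g_i$ as polynomials in $z$. Their degrees are $\deg z_i=1$ for $i<d$, $\deg g_i=i$, and $\deg z_d=d$. So the equations attached to the test are equivalent to
$$
Mw+cz=h,\qquad \ell\cdot w=\eta-G(z), \tag{3}
$$
where $G$ has degree exactly $d$ and its coefficients involve neither $\ell$ nor $\eta$.

**Step 4. The data are algebraically independent.** Let $E$ be generated over $K$ by the known entries of $U$ and $V$ and by all entries in positions of $\Lambda$. A test contributes $|S|+2d+2$ unknowns and the same number of known products.

The matrix $M$ is invertible over $E$, because its nonzero entries are distinct indeterminates and its determinant has a nonzero term. Eliminating $w$ from (3) gives an equation of degree $d\ge2$ for $z$. Hence the unknowns of all tests are algebraic over the field generated by $E$ and the known products of all tests. By comparing transcendence degrees, these products are independent over $E$.

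Finally, $h_0\in E$ is transcendental over the known entries. So the data are independent, and $k_0$ is purely transcendental over $K(\bar t)$.

**Step 5. Points give solutions.** Let $X$ have a point over a finite extension $F$ of $K(\bar t)$. The $\omega_a$ are algebraically independent over $F$, so we can scale its coordinates to satisfy (2). Substitute these coordinates into $\Lambda$ and put
$$
U_{ij}=\Lambda_{ij}U_{i0}U_{0j}/U_{00}.
$$
The known entries keep their values, and every test matrix $M$ now has corank one.

The entries of $c$ and $\ell$ are indeterminates over the field generated by the entries of $M$. So $c$ is outside the image of $M$, and $\ell$ is nonzero on its kernel. The first equation in (3) therefore has a unique solution $z$, with $w$ determined up to $\ker M$. The second equation then determines $w$. This gives a solution over $Fk_0$.

**Step 6. Solutions of small degree give points.** Let $\bar\theta$ be further indeterminates. Suppose there is a solution over a field $L$ with $[L:k_0(\bar\theta)]\le e<d$. We show that $X$ has a point of degree at most $e$ over $K(\bar t)$.

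Let $K'$ be generated over $K$ by $\bar\theta$ and all data except the entries of the vectors $\ell$. The order of vanishing at the point where all these entries are zero defines a non-archimedean absolute value on $k_0(\bar\theta)$. It is trivial on $K'$, and $\|\ell\|<1$ in the maximum norm for every test. Its residue field $K''$ is purely transcendental over $K'$. Extend the absolute value to $L$. The residue field $L_0$ of $L$ has degree at most $e$ over $K''$.

Consider a test. The polynomial $\eta-G$ is irreducible over $K''$, since $\eta$ is an indeterminate that does not occur in $G$. Its degree is $d>e$, so it has no root in $L_0$. Therefore $|\eta-G(z)|=\max(1,|z|)^d$, and (3) gives
$$
\|Mw\|\le\max(1,|z|)\le|\ell\cdot w|<\|w\|.
$$
Since $(\det M)\,w=\operatorname{adj}(M)\,Mw$, we conclude that
$$
|\det M|<\beta\quad\text{whenever }\beta>0\text{ bounds the absolute values of all cofactors of }M. \tag{4}
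$$
Normalization multiplies rows and columns by elements of absolute value $1$. So (4) also holds for the normalized values, which we use from now on.

A $2\times2$ test has a row or column $(1,1)$ and two other entries $a,b$. For it, (4) gives
$$
|a-b|<\max(1,|a|,|b|).
$$
Write this as $a\approx b$. It implies $\max(1,|a|)=\max(1,|b|)$, so $\approx$ is an equivalence relation. By Step 2, every entry labelled $1$ is joined to the border by a test. Every other labelled entry is joined to its master entry by a chain of tests. Hence entries labelled $1$, $t_j$, $\xi_a$ are equivalent to $1$, $t_j$, $\hat\xi_a$, respectively.

Let $\lambda$ be one of the $\hat\xi_a$ of largest absolute value. By (2), $|\lambda|\ge1$. Let $p\ne0$ be the residue of the vector $(\hat\xi_a/\lambda)_a$.

Now let $M$ be the test belonging to $q$. Dividing row $o$ and column $o$ by $\lambda$ gives an integral matrix with residue $M_q(p)$. Every cofactor of $M$ has absolute value at most $|\lambda|^2$. So (4) gives $|\det M|<|\lambda|^2$, which means $q(p)=0$. Thus $p\in X(L_0)$, and Lemma 3 finishes the step.

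**Step 7. Reduction to a factorization problem.** We next arrange that the whole product is known and no entry of a factor is. Let $\Gamma,\Delta$ be diagonal matrices of new indeterminates, and put
$$
U_1=\begin{pmatrix}U\\ I\end{pmatrix}\Gamma,\qquad V_1=\Gamma^{-1}\begin{pmatrix}V&\Delta\end{pmatrix},\qquad\text{so that}\quad U_1V_1=\begin{pmatrix}UV&U\Delta\\ V&\Delta\end{pmatrix}.
$$
The nonzero entries of $U_1,V_1$ are again algebraically independent. Add zero rows to $U_1$ or zero columns to $V_1$ to make the product square, of size $m$.

Call a position of the product *kept* if it is on the diagonal of $\Delta$, or if it corresponds to a datum in one of the blocks $UV$, $U\Delta$, $V$. Add new coordinates of two kinds.

- For each position $(i,j)$ that is not kept, add a coordinate with just two nonzero entries, in row $i$ of $U_1$ and in column $j$ of $V_1$.
- For each row of $U_1$ and each column of $V_1$, add a coordinate whose only nonzero entry is in that row or column.

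All added entries are new indeterminates. We obtain an $m\times n$ matrix $U_2$ and an $n\times m$ matrix $V_2$, both of rank $m$, with $n\ge2m$. Put $Z=U_2V_2$ and $k_1=K(Z)$. The field $k_1$ is purely transcendental over $k_0$, generated by $\Delta$ and the entries of $Z$ that are not kept.

Let $L\supset k_1$. A solution over $L$ gives a factorization $Z=\widetilde U_2\widetilde V_2$ over $L$ with the prescribed zeros and with both factors of rank $m$. Indeed, take $\Gamma=I$, use the coordinates of the first kind to correct the positions that are not kept, and put $1$ in those of the second kind.

Conversely, take any factorization of $Z$ over $L$ with the prescribed zeros. Its block $\widetilde\Gamma$ is invertible, since the diagonal of $\Delta$ is kept. Removing $\widetilde\Gamma$ by the formulas above and reading the kept positions gives a solution.

**Step 8. The model.** Let $W_0$ be a diagonal $m\times m$ matrix and $W$ a full $n\times n$ matrix, both of new indeterminates. Define
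$$
\Sigma:\qquad \bar x_1'=W_0\bar x_1+U_2\bar x_2+\bar u,\qquad \bar x_2'=V_2\bar x_1+W\bar x_2,\qquad \bar y=\bar x_1 .
$$
This is a compartmental model with a leak at every vertex. It is strongly connected, since $W$ is full, $U_2$ has no zero row, and $V_2$ has no zero column.

The system $(W,V_2,U_2)$ is minimal, because any nonzero vector is cyclic for a generic matrix. By the eigenvector test for controllability and observability, $\Sigma$ is minimal too. Its transfer matrix satisfies
$$
H(s)^{-1}=sI-W_0-U_2(sI-W)^{-1}V_2 .
$$
By Lemma 1, $k$ is generated by $W_0$ and the matrices $U_2W^jV_2$, $j\ge0$. In particular, $k_1\subset k$. The identifiable specializations are exactly the algebraic ones that preserve these generators.

By Lemma 2, there is a matrix $T$ over $K(U_2,V_2)$ with
$$
U_2T^{-1}=\begin{pmatrix}Z&I&0\end{pmatrix},\qquad TV_2=\begin{pmatrix}I&0&0\end{pmatrix}^{\mathsf T}.
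$$
The entries of $TWT^{-1}$ and the diagonal of $W_0$ are independent over $K(U_2,V_2)$, and $k\subset k_1(W_0,TWT^{-1})$. Hence
$$
k_0\subset k\subset k_0(\bar\theta)\quad\text{for some indeterminates }\bar\theta. \tag{5}
$$

*Proof of part 2.* A specialization of ambiguity $e<d$ gives a factorization of $Z$, and hence a solution, over an extension of $k$ of degree $e$. Take its compositum with $k_0(\bar\theta)$ and apply Step 6.

*Proof of part 1.* Let $X$ have a point over $F$, where $[F:K(\bar t)]=e$, and put $L=Fk$. By (5) and Step 4, $[L:k]=e$. Steps 5 and 7 give a factorization $Z=\widetilde U_2\widetilde V_2$ over $L$ with factors of rank $m$.

Take a minimal realization $(W_3,V_3,U_3)$ of $U_2(sI-W)^{-1}V_2$ over $k$. It is similar to $(W,V_2,U_2)$, so $U_3V_3=Z$ with factors of rank $m$. Lemma 2 gives $T$ over $L$ with $\widetilde U_2=U_3T^{-1}$ and $\widetilde V_2=TV_3$. Then
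$$
W_0,\quad \widetilde U_2,\quad \widetilde V_2,\quad TW_3T^{-1}
$$
form an identifiable specialization with entries in $L$. Its ambiguity divides $e$. ∎

## 4. Proof of Theorem 3

We use two published results.

**(V)** A very general complex abelian variety of sufficiently large dimension, in terms of $D$, contains no curve whose normalization has gonality at most $D$ [15, Theorem 0.1].

**(P)** Let $E$ be a finitely generated field of characteristic zero that contains $\sqrt{-1}$. If $n\ge\operatorname{trdeg}_{\mathbb Q}E+3$, then every $n$-fold Pfister form $\bigotimes_{i=1}^n\langle1,f_i\rangle$ over $E$ has a nontrivial zero. This follows from the Milnor conjecture, which is now a theorem; see [13, Fact 1.3] and [14, Proposition A.3].

**Step 1. Objects that depend only on $D$.** Choose an abelian variety $\mathcal A$ as in (V), of dimension $g$, with endomorphism ring $\mathbb Z$. Both conditions hold for a very general one. Define $\mathcal A$ over a finitely generated field $\kappa$ that contains $\sqrt{-1}$.

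Gonality does not increase on passing to the image of a curve, and every finitely generated extension of $\kappa$ embeds in $\mathbb C$ over $\kappa$. So, over any algebraically closed extension of $\kappa$, we have $\operatorname{End}\mathcal A=\mathbb Z$, and every map to $\mathcal A$ from a curve of gonality at most $D$ is constant.

Put
$$
\tau=\operatorname{trdeg}_{\mathbb Q}\kappa,\qquad c=\tau+D+3,\qquad N=2c,\qquad n=\tau+cg+3 .
$$
Then $Ng-\log_2D\ge n$.

Let $F=\kappa(\mathcal A^N)$, and let $Q_1,\dots,Q_N\in\mathcal A(F)$ be the projections. The finite group $\Pi$ of signed permutations of the factors acts on $F$. Let $\bar t_0$ be a transcendence basis of $F^\Pi$ over $\mathbb Q$. Then $F$ is finite over $\mathbb Q(\bar t_0)$. For a field $L\supset\mathbb Q(\bar t_0)$, the group $\Pi$ acts on
$$
F_L=L\otimes_{\mathbb Q(\bar t_0)}F .
$$

Let $\sigma\in\Pi$ negate $Q_1$ and fix the other $Q_i$. Choose $\pi_j\in\Pi$ with $\pi_jQ_1=Q_j$. For $\varphi\in\mathcal A(F_L)$, put $\varphi^{[j]}=\pi_j(\varphi-\sigma\varphi)$. Then
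$$
\varphi=\textstyle\sum_i e_iQ_i+\text{constant},\ \ e_i\in\mathbb Z\quad\Longrightarrow\quad\varphi^{[j]}=2e_1Q_j. \tag{6}
$$

Finally, fix a projective embedding of $\mathcal A^N$ over $\kappa$. Choose linear forms $\zeta_0,\dots,\zeta_{Ng}$ such that $\zeta_0$ is nonzero at the origin and the $\zeta_i/\zeta_0$, $i\ge1$, are local parameters there.

**Step 2. A scheme $Y$.** By introducing unknowns for intermediate sums and products, replace $P=0$ by a system in unknowns $m_1,\dots,m_l$ whose equations have the form
$$
\lambda_1\lambda_4=\lambda_2\lambda_3. \tag{7}
$$
Here the $\lambda_i$ are affine-linear with integer coefficients.

For $\lambda=e_0+\sum e_im_i$ and $\bar\varphi\in\mathcal A(F_L)^l$, put $\lambda^{[j]}=2e_0Q_j+\sum e_i\varphi_i^{[j]}$. To each equation (7), attach the point $R\in\mathcal A^N(F_L)$ with components
$$
R_{2j-1}=\lambda_1^{[2j-1]}+\lambda_2^{[2j]},\qquad R_{2j}=\lambda_3^{[2j-1]}+\lambda_4^{[2j]}\qquad(1\le j\le c).
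$$

An $L$-point of $Y$ consists of $\bar\varphi\in\mathcal A(F_L)^l$ together with the following, for each equation (7):

- points $(a_i:b_i)\in\mathbb P^1(F_L)$, $1\le i\le Ng$, with $a_i\zeta_0(R)=b_i\zeta_i(R)$;
- for each $n$-element set $J\subset\{1,\dots,Ng\}$, a point $(y_I)_{I\subset J}\in\mathbb P^{2^n-1}(F_L)$ with
$$
\sum_{I\subset J}\Big(\prod_{i\in I}a_i\prod_{i\in J\setminus I}b_i\Big)\,y_I^2=0. \tag{8}
$$

These are closed conditions in a product of Weil restrictions, from $F$ to $\mathbb Q(\bar t_0)$, of $\mathcal A$ and of projective spaces. So $Y$ is a projective scheme over $\mathbb Q(\bar t_0)$.

If we add a point for each intermediate sum used to form $R$, all conditions become copies of finitely many conditions fixed in advance. So equations for $Y$ can be computed from $P$.

**Step 3. An integer zero gives a rational point.** Let $\bar m$ be an integer solution, and take $\varphi_i=m_iQ_1$. By (6), each $R$ is an endomorphism of $\mathcal A^N$ given by $c$ singular $2\times2$ blocks. Its image has dimension at most $cg$. So the field $\kappa(R)\subset F$ has transcendence degree at most $\tau+cg$ over $\mathbb Q$.

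Choose the points $(a_i:b_i)$ over $\kappa(R)$. Each form (8) either has a zero coefficient or is proportional to an $n$-fold Pfister form. In both cases it has a nontrivial zero, in the second case by (P). So $Y$ has a $\mathbb Q(\bar t_0)$-point.

**Step 4. Points of small degree with rational $\bar\varphi$.** Suppose $P$ has no integer zero, and let $[L:\mathbb C(\bar t_0)]\le D$. We claim that $Y$ has no $L$-point whose part $\bar\varphi$ is defined over $\mathbb C(\bar t_0)$.

Suppose it has one. Map $F_L$ onto a field $L'$. Inside $L'$, put $\kappa'=\mathbb C\kappa$ and $F'=\mathbb CF$. Then $[L':F']\le D$. The field $F'=\kappa'(Q_1,\dots,Q_N)$ has transcendence degree $\tau+Ng$ over $\mathbb C$, while $\kappa'$ has transcendence degree at most $\tau$. Hence $F'=\kappa'(\mathcal A^N)$. The group $\Pi$ acts on this field over $\kappa'$, compatibly with its action on $F_{\mathbb C(\bar t_0)}$.

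A rational map between abelian varieties is a homomorphism plus a constant. Since $\operatorname{End}\mathcal A=\mathbb Z$, formula (6) gives integers $m_i$ with $\varphi_i^{[j]}=2m_iQ_j$ in $\mathcal A(F')$ for all $j$. These integers violate some equation (7). For that equation, $R$ is an isogeny of $\mathcal A^N$.

An isogeny in characteristic zero is étale. So the functions $f_i=(\zeta_i/\zeta_0)(R)$ are local parameters at the origin, and $(a_i:b_i)=(f_i:1)$. Expansion in iterated Laurent series in the $f_i$ gives a valuation $v$ on $F'$ whose value group is free with basis $v(f_1),\dots,v(f_{Ng})$.

Extend $v$ to $L'$. The new value group $\Theta$ contains the old one with index at most $D$, so it is free of rank $Ng$. The $v(f_i)$ span a subspace of $\Theta/2\Theta$ of dimension at least $Ng-\log_2D\ge n$. Choose an $n$-element set $J$ for which the $v(f_i)$, $i\in J$, are independent modulo $2\Theta$.

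The nonzero terms of (8) then have pairwise distinct valuations, so their sum is not zero. This contradiction proves the claim.

**Step 5. Forcing $\bar\varphi$ to be rational.** Take $D$ disjoint copies $\bar t_1,\dots,\bar t_D$ of $\bar t_0$, with corresponding copies $Y_1,\dots,Y_D$ of $Y$. Put $\bar t=(\bar t_1,\dots,\bar t_D)$ and
$$
X=Y_1\times\dots\times Y_D\quad\text{over }\mathbb Q(\bar t).
$$
Part 1 of the theorem follows from Step 3.

For part 2, suppose $P$ has no integer zero and $X$ has a point over a field $L$ with $[L:\mathbb C(\bar t)]\le D$. Let $\psi_j$ be the part $\bar\varphi$ of its $j$-th component. This is an $L$-point of a Weil restriction of $\mathcal A^l$. Over an algebraically closed field, that Weil restriction is a product of conjugates of $\mathcal A$. So every map to it from a curve of gonality at most $D$ is constant.

Let $s$ be a variable in $\bar t$ outside $\bar t_j$. Let $E$ be an algebraic closure of the field generated over $\mathbb C$ by all the other variables. The compositum $LE$ has degree at most $D$ over $E(s)$, so it is the function field of a curve of gonality at most $D$. Hence the affine coordinates of $\psi_j$ lie in $E$ and are killed by $\partial/\partial s$.

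This holds for every such $s$. Therefore $L_j=\mathbb C(\bar t_j)(\psi_j)$ is finite over $\mathbb C(\bar t_j)$.

The fields $L_j$ are algebraically independent over the algebraically closed field $\mathbb C$, so they are linearly disjoint over it. Thus
$$
\prod_{j=1}^D[L_j:\mathbb C(\bar t_j)]\le[L:\mathbb C(\bar t)]\le D<2^D .
$$
So some $\psi_j$ is defined over $\mathbb C(\bar t_j)$. The fibre of $Y_j$ over $\psi_j$ is projective over $\mathbb C(\bar t_j)$ and has an $L$-point. By Lemma 3, it has a point of degree at most $D$ over $\mathbb C(\bar t_j)$. This contradicts Step 4. ∎

## 5. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Construct $X$ by Theorem 3 with $D-1$ in place of $D$. Let $t$ be one of the variables in $\bar t$. Form the disjoint union of $X$ and two closed points, with fields $\mathbb Q(\bar t)(t^{1/D})$ and $\mathbb Q(\bar t)(t^{1/(D+1)})$.

Over $K(\bar t)$, the least degree of a point of this union is $1$ if $P$ has an integer zero, and $D$ otherwise. Apply Theorem 2 to the union with $d=D$. This gives part 1. Part 3 follows from Lemma 1.

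For part 2, let $k'$ be the algebraic closure of $k$ in $K(\bar\alpha)$. Let $S\subset K[\bar\alpha]$ be the $K$-algebra generated by the entries of the matrices $CA^jB$. Its fraction field is $k$. So $k[\bar\alpha]$ is a localization of $K[\bar\alpha]$. It is therefore integrally closed, and it contains $k'$.

An identifiable specialization fixes $S$. It thus defines a $k$-algebra homomorphism $k[\bar\alpha]\to K(\widetilde\alpha)$, which embeds $k'$. So $[k':k]$ divides every ambiguity. By Theorem 2, one ambiguity divides $D$ and another divides $D+1$. Hence $k'=k$. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1 with $D=2$ and Matiyasevich's theorem [8].

For part 2, suppose an algorithm returns ambiguity at most $b$ whenever $\mu_K=1$. Take $D=b+1$, run the algorithm on the model constructed from $P$, and compute the field degree $[K(\widetilde\alpha):k]$. This degree is at most $b$ exactly when $P$ has an integer zero, contradicting [8].

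For part 3, suppose a computable bound exists. Write the specialization as rational functions of that degree with undetermined coefficients. Equality of the transfer matrices and nonvanishing of the denominators are then polynomial equations and inequations over $\mathbb Q$ in these coefficients. Their solvability in $\mathbb C$ is decidable, contradicting part 1. ∎

## 6. Examples

### 6.1. Ambiguity created by specialization

The following small model is not compartmental, but it shows the phenomenon behind Theorem 1:
$$
x_1'=u,\qquad x_2'=x_1,\qquad x_3'=x_2,\qquad y=ax_1+bx_2+(ap^2+bq^2)x_3 .
$$
By Lemma 1, $k=K(a,b,c)$ with $c=ap^2+bq^2$. Taking $c$ as a new parameter gives a globally identifiable reparametrization. The conic $ap^2+bq^2=c$ is geometrically irreducible, so every locally IO-identifiable function lies in $k$.

An identifiable specialization is a point on this conic. There is none over $k$, because the lexicographically leading monomials of the nonzero terms would have different exponent vectors modulo $2$. So $\mu_K=2$.

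### 6.2. Dependence on the constants

Take $\bar t$ empty and $d=3$, and let $X$ be Selmer's cubic $3\xi_1^3+4\xi_2^3+5\xi_3^3=0$. It has real points and points of degree $3$ over $\mathbb Q$, but no rational point [19]. It has no quadratic point either, since the line through two conjugate points would meet it in a rational point.

Theorem 2 therefore produces a compartmental model with $\mu_{\mathbb R}=1$ and $\mu_{\mathbb Q}=3$.

## 7. Conclusions

The algorithm of [1] guarantees finite ambiguity. No algorithm can improve this to a guarantee in terms of the least possible ambiguity, even for strongly connected linear compartmental models.

We have not treated compartmental models with one input and one output, or specializations required to keep the rates positive. Our proof also gives no explicit rate, in terms of the size of the model, at which the ambiguity returned by an algorithm must grow.
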